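\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[]{The price of almost orthogonality \\ in detecting a localized eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Steinerberger locate localized eigenvectors of an $n\times n$ matrix $A$ with orthogonal eigenvectors from the column norms of $A^\alpha$, and suggest that large angles between the eigenvectors would suffice. We determine what happens if the unit eigenvectors form a basis with
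$$ |\langle \phi_i,\phi_j\rangle|\le \mu \qquad (i\neq j).$$
For $\mu>1/(n-2)$, column norms can fail for every $\alpha$. Row norms still find a localized leading eigenvector, but for $1/n\ll\mu\ll1$ the power needed in the worst case is $(2\Phi+o(1))\mu n$. Here the norm, the spectral gap and the localization length are fixed, and $\Phi$ is explicit. The reason is a general inequality: up to a factor $O((1+\mu n)^3)$, the norm of any function of $A$ is at most that of the same function of a matrix of size at most $2\mu n+3$ with no larger norm and no new eigenvalues. The constant $2$ is optimal: a nilpotent Jordan block of size $m=o(n)$, padded with zeros, is a limit of real matrices with $\mu=(1+o(1))m/(2n)$.
\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
Landscape functions predict where eigenvectors concentrate without computing them \cite{alt, fil, lu}. The landscape of Lu and Steinerberger \cite{lu} is
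$$ f_\alpha(x)=\log\|A^\alpha e_x\|, \qquad x\in\{1,\dots,n\},$$
where $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices). It is proposed for matrices that need not be symmetric. It is proved to work, with $\alpha$ of order $\log n$ at a fixed gap, if the eigenvectors are orthogonal. A remark after the theorem asserts that similar results hold for any eigenbasis in which the angles between different vectors are not too small.

We ask how far the theorem extends in this direction. The question is delicate because vectors that are pairwise almost orthogonal can be arbitrarily close to linearly dependent. Estimates that use the condition number of the eigenbasis \cite{bauer, tref} then give nothing. The general estimates in terms of norm and spectrum \cite{elsner, nik, ptak, szehr, srw} do apply, but they depend on the dimension or on the degree of the minimal polynomial, and lead to $\alpha$ of order $n$. We are not aware of an earlier bound that profits from pairwise angles in this range. We prove one, and we construct matrices showing that it has the right leading constant.

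\subsection{Main idea}\label{sec:idea}
\begin{definition}
A matrix $A\in\C^{n\times n}$ has \emph{coherence at most} $\mu$ if there is a basis of unit eigenvectors, $A\phi_i=\lambda_i\phi_i$, with $|\langle\phi_i,\phi_j\rangle|\le\mu$ for all $i\neq j$.
\end{definition}

If $\mu<1/(n-1)$, the Gram matrix of the eigenvectors is diagonally dominant, which bounds the condition number. Just above this value $f_\alpha$ breaks down.

\medskip
\textit{Example.} Let $n\geq4$ and $A=e_1(e_1+Le_n)^\top$ with $L$ large. The leading eigenvector is $e_1$ and $A^\alpha=A$ for $\alpha \geq 1$, so $f_\alpha(1)=0$ and $f_\alpha(n)=\log L$. The kernel of $A$ contains $e_2,\dots,e_{n-1}$. Take the $n-1$ vertices of a regular simplex in their span and perturb them into a basis of the kernel. The coherence is then as close to $1/(n-2)$ as we like. Giving these vectors distinct tiny eigenvalues makes the spectrum simple and changes $A^\alpha$ arbitrarily little, uniformly in $\alpha\geq1$.
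\medskip

The trouble is that columns see left eigenvectors. We therefore use rows.

\begin{definition}
The \emph{row landscape} is $g_\alpha(x)=\log\|e_x^\top A^\alpha\|$.
\end{definition}

It equals $f_\alpha$ if $\mu=0$, and it is the quantity estimated by the formula in the randomized algorithm of \cite{lu}. It can still be misled by a transient, such as the one produced by a nearby Jordan block. So we need to know how long a Jordan block can be imitated with coherence $\mu$. The answer is about $2\mu n$.

Here is the reason, informally. A linear relation $\sum a_i\phi_i=0$ has to be spread out: pairing it with $\phi_j$ gives
$$(1+\mu)|a_j|\le\mu\sum_i|a_i|,$$
an inequality familiar from sparse recovery \cite{donoho}. A Jordan block of size $2\ell$ yields an approximate relation that survives multiplication of $a_i$ by $p(\lambda_i)$, for every polynomial $p$ of degree at most $2\ell-2$. If $p$ is the \emph{square} of a suitable Christoffel--Darboux kernel for the weights $|a_i|$, then a fraction $\ell/n$ of the total weight lands on one index. Hence $\mu/(1+\mu)\geq\ell/n$. This is asymptotically an equality if the rescaled eigenvalues are equidistributed on the Riemann sphere.

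\section{Statement of Main Result}

Fix $0<\rho<\sigma\le1$. We consider one localized eigenvector; several are treated, without sharp constants, in Appendix \ref{app}. Our first assumption replaces orthogonality, and the other two are those of \cite{lu}.
\begin{enumerate}
\item $A$ has coherence at most $\mu$, $\|A\|\le1$, $|\lambda_1|\geq\sigma$, and $|\lambda_i|\le\rho$ for $i\geq2$.
\item There is an interval $J\subset\{1,\dots,n\}$ with $\sum_{x\in J}|\phi_1(x)|^2\geq1/2$.
\item There is $\beta>0$ with $|\phi_1(x)|\le\exp(-\beta\dist(x,J))$ for all $x$.
\end{enumerate}
We say that a function $g$ \emph{detects} $\phi_1$ if there is $y\in\R$ such that $\max_J g\geq y$ and
$$ g(x)\geq y-1\quad\Longrightarrow\quad\dist(x,J)\le\beta^{-1}\log\big(16\sqrt{|J|}\big).$$
This is exactly the conclusion in \cite{lu} for one eigenvector, where it is obtained for $\mu=0$ and $|\lambda_1/\lambda_2|^\alpha\geq16\sqrt{|J|n}$. Put
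$$ \Phi=\Phi(\rho,\sigma)=\inf_{\rho<R<\sigma}\ \frac{\log\frac{1-\rho R}{R-\rho}}{\log(\sigma/R)}.$$
We will see that $\Phi(\rho,1)=(1+\rho)/(1-\rho)$. Throughout, $\alpha$ is a positive integer.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is $C=C(\rho,\sigma,\varepsilon)$ such that the following holds.
\begin{itemize}
\item[(a)] If $A$ satisfies (1)--(3), then $g_\alpha$ detects $\phi_1$ whenever
$$\alpha\geq(2\Phi+\varepsilon)\,\mu n+C\log(2|J|).$$
\item[(b)] If $C/n\le\mu\le1/C$, there is $A\in\R^{n\times n}$ with simple spectrum that satisfies (1), has $\phi_1=e_1$ and $|\phi_i(n)|\le1/n$ for all $i$, and yet
$$ g_\alpha(n)\geq g_\alpha(1)-1\qquad\text{for all}\quad\alpha\le(2\Phi-\varepsilon)\,\mu n.$$
\end{itemize}
\end{thm}

We add three comments.
\begin{itemize}
\item In (b), assumptions (2) and (3) hold with $J=\{1\}$ and every $\beta$, and detection fails as soon as $\beta(n-1)>\log16$. The false peak lies at the opposite end of the domain, at a site where all eigenvectors are small.
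\item If we only require all angles to be within a fixed tolerance of $90^\circ$, however small, then $\alpha$ has to be proportional to $n$. At a fixed gap, powers of order $\log n$ suffice for all matrices precisely when $\mu=O(\log n/n)$.
\item The matrices in (b) have complex eigenvalues. With real eigenvalues and eigenvectors we obtain (b) with $\Phi/2$ in place of $2\Phi$; see the example in the next section. We do not know the best constant in that case.
\end{itemize}

\section{Effective Dimension}

Theorem \ref{thm:main} rests on two results that do not involve localization. The first says that a matrix of coherence $\mu$ behaves like a matrix of size about $2\mu n$.

\begin{thm}\label{thm:dim}
Let $A\in\C^{n\times n}$ have coherence at most $\mu$, and let $\ell$ be an integer with
$$\delta=\ell-\frac{\mu n}{1+\mu}>0.$$
Then every function $F$ holomorphic near $\spec A$ satisfies
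$$\|F(A)\|\le\frac{6\ell^3}{\delta}\,\max_T\|F(T)\|,$$
where $T$ ranges over all square matrices of size at most $2\ell-1$ with $\|T\|\le\|A\|$ and $\spec T\subset\spec A$.
\end{thm}

One can always take $\ell=\lceil\mu n\rceil+1$, for which $\delta\geq1$. Bounds on matrix functions in terms of norm, spectrum and dimension can now be used with the smaller dimension. For instance, Elsner's bound \cite{elsner}, whose exponent is $1/n$, becomes the following. For $\ell=1$ it is linear in the perturbation, like the Bauer--Fike theorem.

\begin{cor}
In the setting of Theorem \ref{thm:dim}, let $m=2\ell-1$. For any matrix $E$, every eigenvalue $z$ of $A+E$ satisfies
$$\dist(z,\spec A)\le(6\ell^3/\delta)^{1/m}\,\big(\|A\|+\|A+E\|\big)^{1-1/m}\,\|E\|^{1/m}.$$
\end{cor}

The second result shows that the size $2\ell-1$ is asymptotically optimal. Let $S_m$ be the $m\times m$ nilpotent Jordan block, with ones below the diagonal.

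\begin{thm}\label{thm:jordan}
\begin{itemize}
\item[(a)] If a limit of $n\times n$ matrices of coherence at most $\mu$ has a Jordan block of size at least $2\ell$, then $\mu\geq\ell/(n-\ell)$.
\item[(b)] There is an absolute constant $C_0$ such that, for all $2\le m\le n$, the $n\times n$ matrix $S_m\oplus0$ is a limit of real matrices with simple spectrum and coherence at most
$$\frac{m}{2n}\Big(1+C_0\big(m/n\big)^{1/4}\Big).$$
\end{itemize}
\end{thm}

The two bounds agree to leading order if $m=o(n)$ and $m$ is either even or large. Counting dimensions would not give (a). Near $S_m\oplus0$ the eigenvectors approach a subspace of dimension $n-m+1$, and the Welch bound \cite{welch} then only yields $\mu\gtrsim\sqrt m/n$ for $m\le n/2$.

\medskip
\textit{Example.} The order of magnitude in (b) is already attained by tridiagonal matrices of Hatano--Nelson type \cite{hatano}. Let $m<n/2$, let $H$ be the adjacency matrix of the path on $n$ vertices and let $D=\diag(t^{m-1},\dots,t,1,\dots,1)$. As $t\to0$, the matrix $tDHD^{-1}$ tends to $S_m\oplus0$. Its eigenvectors tend to the vectors $\sqrt{2/(n+1)}\sin(\pi jx/(n+1))$ with the first $m-1$ entries erased. Erasing them changes each inner product by less than $2m/n$, so for small $t$ the coherence is at most $2m/(n-2m)$. These matrices have real simple spectrum. Using them in the proof of Theorem \ref{thm:main}(b) gives the constant $\Phi/2$ mentioned above.

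\section{Proofs}

Inner products are linear in the first argument. A Blaschke product of degree $d\geq0$ is a unimodular constant times $d$ factors $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$ with $|\lambda|<1$. We write $H^2$ and $H^\infty$ for the Hardy spaces of the unit disk and use three classical facts.
\begin{itemize}
\item (von Neumann \cite{neumann}) If $\|A\|<1$ and $F\in H^\infty$, then $\|F(A)\|\le\|F\|_\infty$.
\item (Carath\'eodory--Fej\'er \cite{cara}) Every nonzero vector in $\C^\ell$ gives the first $\ell$ Taylor coefficients of exactly one function $tB$, where $t>0$ and $B$ is a Blaschke product of degree less than $\ell$.
\item (Sarason \cite{sarason}) For a Blaschke product $\Theta$ of degree $d\geq1$ there is a $d\times d$ matrix $T_\Theta$ of norm at most $1$, whose eigenvalues are the zeros of $\Theta$, with the following property. For every polynomial $p$ there is $F\in p+\Theta H^\infty$ with $\|F\|_\infty=\|p(T_\Theta)\|$.
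\end{itemize}
The first and third facts are combined in \cite{nik, szehr} with a Blaschke product that annihilates $A$. Our task is to find a much shorter one that can take its place.

\subsection{Reduction of the dimension}
The following lemma joins the topological argument of Fisher and Micchelli \cite{fisher} with volume sampling \cite{desh}.

\begin{lemma}\label{lem:blaschke}
Let $\nu$ be a finite positive measure on the open unit disk whose support is finite and has at least $\ell$ points. There are Blaschke products $B_1,\dots,B_\ell$ that are nonzero and orthogonal in $L^2(\nu)$, and a Blaschke product $B$ of degree $\ell-1$ with zeros in the support of $\nu$, such that
$$\int|B|^2d\nu\le\ell\,\min_s\int|B_s|^2d\nu.$$
\end{lemma}

\begin{proof}
The set $\mathcal B$ of Blaschke products of degree less than $\ell$ is compact for locally uniform convergence, and none of its elements vanishes in $L^2(\nu)$. Send each element to the normalized vector of its first $\ell$ Taylor coefficients. By Carath\'eodory--Fej\'er, this is an odd continuous bijection onto $\mathbb S^{2\ell-1}$, hence a homeomorphism. Given $B_1,\dots,B_{s-1}$ with $s\le\ell$, taking inner products with them is an odd continuous map $\mathcal B\to\C^{s-1}$. By the Borsuk--Ulam theorem it has a zero $B_s$.

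For $z$ in the support let $v_z\in H^2$ be the reproducing kernel at $z$, scaled so that $\|v_z\|^2=\nu(\{z\})$. For a Blaschke product $\Theta$, the space $X_\Theta=(\Theta H^2)^\perp$ has dimension $\deg\Theta$, and
$$\sum_z\dist(v_z,X_\Theta)^2=\int|\Theta|^2d\nu.$$
Let $\kappa_1\geq\kappa_2\geq\dots$ be the eigenvalues of the Gram matrix of the $v_z$, and $E_r$ their $r$-th elementary symmetric function. Since $\dim X_{B_s}<\ell$, we have $\sum_{j\geq\ell}\kappa_j\le\int|B_s|^2d\nu$ for every $s$. For a subset $Z$ of the support let $V_Z$ be the Gram determinant of $(v_z)_{z\in Z}$ and let $B_Z=\prod_{z\in Z}b_z$. These vectors span $X_{B_Z}$, and $E_r=\sum_{|Z|=r}V_Z$. Therefore
$$\sum_{|Z|=\ell-1}V_Z\int|B_Z|^2d\nu=\ell E_\ell\le\ell E_{\ell-1}\sum_{j\geq\ell}\kappa_j,$$
and one of the $B_Z$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
By Hermite interpolation we may assume that $F=p$ is a polynomial. It suffices to treat $\|A\|<1$ and to let $T$ have norm up to $1$. Indeed, we can then apply the result to $A/r$ and let $r$ decrease to $\|A\|$, using compactness of the set of admissible $T$. Let $K$ be the resulting maximum of $\|p(T)\|$. Fix a unit vector $v=\sum c_i\phi_i$ and put $\nu=\sum|c_i|\delta_{\lambda_i}$. We claim that some Blaschke product $B$ of degree less than $\ell$, with zeros in $\spec A$, satisfies
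\begin{equation}\label{eq:small}
\mu\Big(\int|B|^2d\nu\Big)^2\le\frac{2\ell^6}{\delta^2}.
\end{equation}
This is clear if the support of $\nu$ has fewer than $\ell$ points. Otherwise apply Lemma \ref{lem:blaschke}, and set
$$\tau=\min_s\int|B_s|^2d\nu,\qquad\pi_s=\frac{B_s}{\|B_s\|_{L^2(\nu)}},\qquad q_j=\sum_{s=1}^\ell\overline{\pi_s(\lambda_j)}\,\pi_s,\qquad k_j=q_j(\lambda_j).$$
By orthonormality, $\sum_i|c_i||q_j(\lambda_i)|^2=k_j$ and $\sum_j|c_j|k_j=\ell$. We have
$$\langle q_j(A)^2v,\phi_j\rangle=\sum_ic_i\,q_j(\lambda_i)^2\langle\phi_i,\phi_j\rangle,$$
and separating the term $i=j$ gives
$$|\langle q_j(A)^2v,\phi_j\rangle|\geq|c_j|k_j^2-\mu\big(k_j-|c_j|k_j^2\big)=k_j\big((1+\mu)|c_j|k_j-\mu\big).$$
By Cauchy--Schwarz, the left side is at most $k_jy_j$, where
$$y_j=\Big(\sum_{s,t=1}^\ell|\langle\pi_s(A)\pi_t(A)v,\phi_j\rangle|^2\Big)^{1/2}.$$
Thus $y_j\geq(1+\mu)|c_j|k_j-\mu$, trivially so if $k_j=0$. Summing, $\sum_jy_j\geq(1+\mu)\delta$. On the other hand $\|\pi_s(A)\pi_t(A)v\|\le1/\tau$ by von Neumann's inequality, and the Gram matrix of the $\phi_j$ has norm at most $1+\mu n$. Hence
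$$(1+\mu)^2\delta^2\le n\sum_jy_j^2\le\frac{n(1+\mu n)\ell^2}{\tau^2}.$$
Since $\mu n/(1+\mu)<\ell$, this gives $\mu\tau^2\le\ell^3(\ell+1)/\delta^2$. Together with $\int|B|^2d\nu\le\ell\tau$, it proves \eqref{eq:small}.

Next, every $a\in\C^n$ satisfies
$$\Big|\,\big\|\textstyle\sum_ia_i\phi_i\big\|^2-\|a\|_2^2\,\Big|\le\mu\|a\|_1^2.$$
Take $a_i=c_iB(\lambda_i)^2$. Then $\|a\|_1=\int|B|^2d\nu$ and $\|\sum a_i\phi_i\|=\|B(A)^2v\|\le1$, so $\|a\|_2^2\le1+\mu\|a\|_1^2$. Applying the same inequality to $(h(\lambda_i)a_i)_i$, and using \eqref{eq:small} and $\delta\le\ell$, we get for every $h\in H^\infty$
\begin{equation}\label{eq:spectral}
\|h(A)B(A)^2v\|\le\big(1+2\mu\|a\|_1^2\big)^{1/2}\max_i|h(\lambda_i)|\le\frac{\sqrt5\,\ell^3}{\delta}\max_i|h(\lambda_i)|.
\end{equation}

Finally, $B^2b_{\lambda_i}$ has degree at most $2\ell-1$ and its zeros lie in $\spec A$. Sarason's theorem provides $F_i\in p+B^2b_{\lambda_i}H^\infty$ with $\|F_i\|_\infty\le K$. Consider
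$$h=\frac{p-F_1}{B^2}=\frac{p-F_i}{B^2}+\frac{F_i-F_1}{B^2}.$$
The first term on the right vanishes at $\lambda_i$. The second lies in $H^\infty$ and has norm at most $2K$. So $|h(\lambda_i)|\le2K$ for all $i$. From $p=F_1+hB^2$ and \eqref{eq:spectral} we conclude that $\|p(A)v\|\le(1+2\sqrt5\,\ell^3/\delta)K\le6\ell^3K/\delta$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Let $d=\dist(z,\spec A)>0$ and $W=\|A\|+\|A+E\|\geq d$. An admissible $T$ of size $k\le m$ has
$$\|(z-T)^{-1}\|\le\frac{\|z-T\|^{k-1}}{|\det(z-T)|}\le\frac{W^{m-1}}{d^m}.$$
Now combine $1\le\|E\|\,\|(z-A)^{-1}\|$ with Theorem \ref{thm:dim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jordan}(a)]
Suppose that $\mu<\ell/(n-\ell)$, which means $\delta>0$, and that $A_j\to A$ with coherence at most $\mu$. Apply Theorem \ref{thm:dim} to $A_j$ and $p(z)=\prod_{\lambda\in\spec A}(z-\lambda)^{2\ell-1}$, the product being over distinct eigenvalues. A subsequence of the maximizers converges to a matrix $T$ of size at most $2\ell-1$ with $\spec T\subset\spec A$. Then $p(T)=0$, hence $p(A)=0$, and $A$ has no Jordan block of size $2\ell$ or more.
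\end{proof}

\subsection{The construction}
We first build the limiting Gram matrix of the eigenvectors. Implied constants in this subsection are absolute.

\begin{lemma}\label{lem:gram}
Let $n=2q^2$ with $q\in\mathbb N$, let $m\geq2$, and suppose that $\varepsilon=(m/n)^{1/4}$ is sufficiently small. There are distinct nonreal $z_1,\dots,z_n\in\C$, numbers $c_i>0$ and a positive semidefinite $M\in\C^{n\times n}$ such that
$$|M_{ij}-\delta_{ij}|\le(1+O(\varepsilon))\frac m{2n},\qquad\ker M=\big\{(c_i\,p(z_i))_{i=1}^n:\deg p\le m-2\big\}.$$
Moreover, there is an involution $i\mapsto i'$ with $z_{i'}=\bar z_i$, $c_{i'}=c_i$ and $M_{i'j'}=\overline{M_{ij}}$.
\end{lemma}

\begin{proof}
\textit{Step 1: a continuous model.} Let $\mathbb S^3\subset\C^2$ carry its uniform probability measure. For fixed $\xi\in\mathbb S^3$, the quantity $|\langle\xi,\eta\rangle|^2$ is uniformly distributed on $[0,1]$. Put
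$$N=m-2,\qquad r=(1-\varepsilon)N/2,\qquad\gamma=N-r+1\le(1+\varepsilon)m/2,$$
and consider the self-adjoint operators on $L^2(\mathbb S^3)$ with kernels
$$\cP(\xi,\eta)=(N+1)\langle\xi,\eta\rangle^N,\qquad\cE(\xi,\eta)=\gamma\,\frac{\langle\xi,\eta\rangle^N}{|\langle\xi,\eta\rangle|^{2r}}.$$
The first is the orthogonal projection onto the space $\cH$ of homogeneous holomorphic polynomials of degree $N$. The second kernel is bounded by $\gamma\approx m/2$, and this is where the constant in the theorem comes from. We claim that
\begin{equation}\label{eq:psd}
I-\cE\succeq0\qquad\text{and}\qquad\ker(I-\cE)=\cH.
\end{equation}

We use the following facts from \cite{folland} and \cite[Chapter 12]{rudin}. The space $L^2(\mathbb S^3)$ is the orthogonal sum of the spaces $\cH_{j,k}$ of harmonic polynomials of bidegree $(j,k)$. These are irreducible and pairwise inequivalent under $U(2)$, and $\cH_{N,0}=\cH$. The space $\cH_{N+k,k}$ contains $\xi_1^NR_k(|\xi_1|^2)$, where
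$$R_k(v)=\frac{(-1)^k}{k!}\,v^{-N}\frac{d^k}{dv^k}\big[v^{N+k}(1-v)^k\big]$$
is a Jacobi polynomial with $R_k(1)=1$.

The operator $\cE$ commutes with $U(2)$, so it is a scalar on each $\cH_{j,k}$. Substituting $e^{i\psi}\eta$ for $\eta$ shows that the scalar is $0$ unless $j=N+k$. In that case we evaluate at $\xi=(1,0)$ and integrate by parts $k$ times, with vanishing boundary terms. The scalar equals
$$\gamma\int_0^1v^{N-r}R_k(v)\,dv=\gamma\,\frac{(-1)^k(r)_k}{k!}\int_0^1v^{\gamma-1}(1-v)^k\,dv=(-1)^k\frac{(r)_k}{(\gamma+1)_k},$$
where $(r)_k=r(r+1)\cdots(r+k-1)$. This is $1$ for $k=0$ and has modulus less than $1$ for $k\geq1$, which proves \eqref{eq:psd}.

\smallskip
\textit{Step 2: sampling.} The map $\xi\mapsto z=\xi_2/\xi_1$ sends our measure to normalized area on the Riemann sphere, and $\theta(\xi,\eta)=\arccos|\langle\xi,\eta\rangle|$ is half the spherical distance between the images. Divide the Riemann sphere into $n$ cells of equal area and diameter at most $h\lesssim n^{-1/2}$, as follows. Cut the unit disk into $q$ rings of width $1/q$ and the $j$-th ring into $2j-1$ equal sectors. Transfer these cells to the hemisphere $\operatorname{Im}z>0$ by the Lambert equal-area map, and add their mirror images. Pick interior points $z_i$ symmetrically under conjugation; this defines $i\mapsto i'$. Let $C_i\subset\mathbb S^3$ be the preimage of the $i$-th cell, $c_i=(1+|z_i|^2)^{-N/2}$ and $\zeta_i=(1,z_i)/\sqrt{1+|z_i|^2}$. For $\xi\in C_i$ set
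$$\omega(\xi)=\frac{\langle\xi,\zeta_i\rangle}{|\langle\xi,\zeta_i\rangle|},\qquad\hat\xi=\omega(\xi)\,\zeta_i.$$
The functions $\chi_i=\sqrt n\,\omega^N\mathbf 1_{C_i}$ are orthonormal and have $L^1$ norm $n^{-1/2}$. Let $\cQ$ be the operator with kernel $\cP(\hat\xi,\eta)$. Then $\cQ\cP=\cQ$, and $\cQ g=n^{-1/2}\sum_ig(\zeta_i)\chi_i$ for $g\in\cH$. Consequently
\begin{equation}\label{eq:range}
\operatorname{ran}\cQ=\Big\{\sum_ic_i\,p(z_i)\chi_i:\deg p\le N\Big\}.
\end{equation}

For an integral operator $X$ define
$$\|X\|_*=\max\Big(\frac1m\sup_{\xi,\eta}|X(\xi,\eta)|,\ \sup_\xi\int|X(\xi,\eta)|\,d\eta,\ \sup_\eta\int|X(\xi,\eta)|\,d\xi\Big).$$
This norm is complete, submultiplicative and invariant under adjoints, and it dominates the operator norm. Direct integration gives $\|\cP\|_*\le2$ and $\|\cE\|_*\le2/\varepsilon$. We claim that
\begin{equation}\label{eq:sample}
\|\cQ-\cP\|_*\lesssim\varepsilon^2.
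\end{equation}
For $N=0$ we have $\cQ=\cP$, so let $N\geq1$. Since $\langle\xi,\hat\xi\rangle>0$, the points $\xi$ and $\hat\xi$ are joined by an arc $\xi(t)=\xi\cos t+\xi^\perp\sin t$ of length at most $h$, along which $\xi(t),\xi'(t)$ is an orthonormal basis of $\C^2$. Write $\theta_t=\theta(\xi(t),\eta)\in[0,\pi/2]$. Using $\cos\theta_t\le e^{-\theta_t^2/2}$, $|\theta_t-\theta_0|\le h$ and $mh^2\le1$, we find
$$\Big|\frac d{dt}\langle\xi(t),\eta\rangle^N\Big|=N\cos^{N-1}\theta_t\,\sin\theta_t\lesssim\sqrt m\,e^{-m\theta_t^2/4}\lesssim\sqrt m\,e^{-m\theta_0^2/8}.$$
As $h\sqrt m\lesssim\varepsilon^2$, the kernel of $\cQ-\cP$ is $O(\varepsilon^2m\,e^{-m\theta(\xi,\eta)^2/8})$. The integral of the exponential in either variable is at most $8/m$, because $\sin^2\theta$ is uniform on $[0,1]$. This proves \eqref{eq:sample}.

\smallskip
\textit{Step 3: the matrix.} By \eqref{eq:sample}, $X=\cQ^*\cQ-\cP$ satisfies $\|X\|_*\lesssim\varepsilon^2$. The operator $\Pi=\cQ(I+X)^{-1}\cQ^*$ is self-adjoint, and $\Pi\cQ=\cQ$ because $\cQ^*\cQ=(I+X)\cP$. So $\Pi$ is the orthogonal projection onto $\operatorname{ran}\cQ$. The Neumann series shows that $\Delta=\Pi-\cP$ has $\|\Delta\|_*\lesssim\varepsilon^2$. Define
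$$\cM=(I-\Pi)(I-\cE)(I-\Pi)=(I-\Delta)(I-\cE)(I-\Delta),$$
where the second equality uses \eqref{eq:psd}. The first expression shows that $\cM\succeq0$. If $\cM g=0$, then $w=(I-\Pi)g$ lies in $\cH$, so $w=-\Delta w$ and $w=0$. Thus $\ker\cM=\operatorname{ran}\cQ$. The second expression shows that
$$\|\cM-(I-\cE)\|_*\lesssim\varepsilon^2(1+\|\cE\|_*)\lesssim\varepsilon.$$
Hence $I-\cM$ has an integral kernel bounded by $(1+O(\varepsilon))m/2$. The matrix $M_{ij}=\langle\cM\chi_j,\chi_i\rangle$ therefore has the required entries, and \eqref{eq:range} gives its null space. Lastly, the antiunitary map $g(\xi)\mapsto\overline{g(\bar\xi)}$ commutes with $\cP$, $\cE$ and $\cQ$, and it sends $\chi_i$ to $\chi_{i'}$. So $M_{i'j'}=\overline{M_{ij}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jordan}(b)]
We may assume that $m/n$ is small, since otherwise the bound exceeds $1$ for large $C_0$. We may also assume that $n=2q^2$. Otherwise we pass to the next smaller integer of this form, which costs a factor $1+O(n^{-1/2})$, and add a real diagonal block with small distinct entries.

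Take $M$, $c=(c_i)$ and $D=\diag(z_i)$ from Lemma \ref{lem:gram}. For small $t>0$ define a Hermitian form on $\C^n$ by
$$\|a\|_t^2=\sum_{k\geq0}t^{2k}(D^ka)^*M(D^ka)=\sum_{i,j}\frac{M_{ij}}{1-t^2\bar z_iz_j}\,\bar a_ia_j.$$
Its null space is a $D$-invariant subspace of $\ker M$. Such a subspace is spanned by coordinate vectors, and $M_{ii}>0$, so the form is positive definite. We study $tD$ as an operator for this inner product. Its eigenvectors are the coordinate vectors, whose Gram matrix tends to $M$ as $t\to0$. For small $t$ its coherence is therefore at most $(1+O(\varepsilon))m/(2n)$.

The real subspace $\{a:a_{i'}=\bar a_i\}$ has real dimension $n$, spans $\C^n$, contains $c$ and is invariant under $D$. The inner product is real on it. In an orthonormal basis of this subspace, $tD$ becomes a real matrix $T_t$ and $c/\|c\|_t$ becomes a real unit vector $v_t$. The identity
$$\|a\|_t^2-\|tDa\|_t^2=a^*Ma$$
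shows that $\|T_t\|\le1$. Pass to a sequence $t\to0$ along which $T_t\to T$ and $v_t\to v$. The limit has three properties.
\begin{itemize}
\item $\|T^kv\|=1$ for $k\le m-1$, because $c,Dc,\dots,D^{m-2}c\in\ker M$.
\item $T^mv=0$. Indeed $D^{m-1}c\notin\ker M$, so $\|c\|_t$ is at least a fixed multiple of $t^{m-1}$, while $\|(tD)^mc\|_t$ is at most a fixed multiple of $t^m$.
\item $T$ has rank at most $m-1$. Indeed $\|tDa\|_t/\|a\|_t\to0$ uniformly on a fixed complement of $\ker M$, which has codimension $m-1$.
\end{itemize}
Let $x_k=T^kv$. Since $\|T\|\le1$, the first property gives $T^*Tx_k=x_k$ for $k\le m-2$. For $0\le j<k\le m-1$ we obtain
$$\langle x_j,x_k\rangle=\langle x_{j+1},x_{k+1}\rangle=\dots=\langle x_{j+m-k},x_m\rangle=0.$$
By the rank bound, $T^*T$ is the orthogonal projection onto the span of $x_0,\dots,x_{m-2}$. Hence $T=S_m\oplus0$ in any real orthonormal basis beginning with $x_0,\dots,x_{m-1}$. An orthogonal change of basis preserves coherence, so we are done.
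\end{proof}

\subsection{The landscape}
We need a standard resolvent bound, of which \cite{szehr} gives sharp versions. If $\|T\|\le1$ and $|z|<1$, then
\begin{equation}\label{eq:res}
\|(z-T)^{-1}\|\le\frac2{1-|z|}\prod_\lambda\Big|\frac{1-\bar\lambda z}{z-\lambda}\Big|,
\end{equation}
where $\lambda$ runs over the eigenvalues of $T$ with multiplicity. By continuity it suffices to check this for $\|T\|<1$. Then $\Theta=\prod b_\lambda$ annihilates $T$, and we apply von Neumann's inequality to $w\mapsto(\Theta(z)-\Theta(w))/(z-w)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $Y$ be the span of $\phi_2,\dots,\phi_n$ and $\ell=\lceil\mu n\rceil+1$. Choose $R$ for which the quotient defining $\Phi$ is at most $\Phi+\varepsilon/4$. Apply Theorem \ref{thm:dim} to $A|_Y$, and bound $T^\alpha$ by Cauchy's formula on $|z|=R$ and \eqref{eq:res}. This gives
$$\big\|A^\alpha|_Y\big\|\le\frac{12\ell^3}{1-R}\,R^\alpha\Big(\frac{1-\rho R}{R-\rho}\Big)^{2\ell-1}\le\frac{\sigma^\alpha}{32\sqrt{|J|}}.$$
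The second inequality holds for the stated $\alpha$ if $C$ is large, because $2\ell-1\le2\mu n+3$ and $\log\ell=o(\ell)$.

Let $P=\phi_1\psi^*$ be the projection onto $\C\phi_1$ along $Y$. Then $\|P\|=\|\psi\|\geq1$, $\|I-P\|\le2\|\psi\|$ and $A^\alpha=\lambda_1^\alpha P+A^\alpha(I-P)$. Hence, for all $x$,
$$\bigg|\frac{\|e_x^\top A^\alpha\|}{|\lambda_1|^\alpha\|\psi\|}-|\phi_1(x)|\bigg|\le\frac1{16\sqrt{|J|}}.$$
Define $y$ by $e^y=|\lambda_1|^\alpha\|\psi\|/(2\sqrt{|J|})$. By assumption (2), some $x\in J$ has $|\phi_1(x)|\geq(2|J|)^{-1/2}$, and there $g_\alpha(x)\geq y$. Conversely, $g_\alpha(x)\geq y-1$ implies
$$\sqrt{|J|}\,|\phi_1(x)|\geq\frac1{2e}-\frac1{16}\geq\frac1{16},$$
and assumption (3) gives the bound on $\dist(x,J)$.
\end{proof}

For the lower bound we move the Jordan block to the eigenvalue $\rho$ by means of $b(w)=(\rho+w)/(1+\rho w)$. The matrix $b(S_m)$ is the extremal contraction in Pt\'ak's problem on norms of powers \cite{ptak}. We need one vector on which all its powers decay slowly.

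\begin{lemma}\label{lem:slow}
Let $\kappa>1/\Phi$. There is a real polynomial $u$ with $u(0)=0$ and $\|u\|_{H^2}=1$ such that, for all large $m$ and all $\alpha\le m/\kappa$, the Taylor coefficients $a_j$ of $u\,b^\alpha$ satisfy $\sum_{j<m}a_j^2\geq\sigma^{2\alpha}/2$.
\end{lemma}

\begin{proof}
Since $\sum_ja_j^2=1$, any finite set of exponents is handled by taking $m$ large. It thus suffices to show that $\sum_{j<\kappa\alpha}a_j^2\geq\sigma^{2\alpha}/2$ for large $\alpha$. For $t\le0$ let $\Lambda(t)=\log b(e^t)$. Then
$$\Lambda'(t)=\frac{1-\rho^2}{1+\rho^2+2\rho\cosh t},$$
so $\Lambda$ is strictly convex, and $\Psi(t)=\Lambda(t)-t\Lambda'(t)$ increases strictly from $\log\rho$ to $0$. Let $\Psi(t_*)=\log\sigma$. The tangent to $\Lambda$ at $t_*$ is $\log\sigma+t\Lambda'(t_*)$. Substituting $R=b(e^t)$ in the definition of $\Phi$, we get
$$\Phi=\inf_{\Lambda(t)<\log\sigma}\frac{-t}{\log\sigma-\Lambda(t)}=\frac1{\Lambda'(t_*)}.$$

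Suppose that $\sigma<1$. Take $u(w)=w$ and fix $t\in(t_*,0)$ with $\Lambda'(t)<\kappa$. For $s\le0$ the maximum of $|b|$ on $|w|=e^s$ is $b(e^s)$, so Parseval's identity gives
$$Z(s):=\sum_ja_j^2e^{2js}=\exp\big(2\alpha\Lambda(s)+o(\alpha)\big).$$
Fix $\vartheta>0$. Chernoff's bound, with $s$ slightly above and slightly below $t$, shows that for large $\alpha$ the indices with $|j/\alpha-\Lambda'(t)|<\vartheta$ contribute at least half of $Z(t)$. If $\vartheta$ is small, these indices are below $\kappa\alpha$, and
$$\sum_{j<\kappa\alpha}a_j^2\geq\exp\big(2\alpha(\Psi(t)-\vartheta|t|)+o(\alpha)\big)\geq\sigma^{2\alpha},$$
because $\Psi(t)>\log\sigma$.

Suppose that $\sigma=1$. Then $t_*=0$ and $\kappa_0:=1/\Phi=(1-\rho)/(1+\rho)=b'(1)$. Take $u=L^{-1/2}(w+\dots+w^L)$. On the unit circle $|u|^2$ is a Fej\'er kernel, so we can fix $L$ with $\|(|b'|-\kappa_0)u\|_{L^2}\le(\kappa-\kappa_0)/3$. Also $wb'/b=|b'|$ on the circle. For large $\alpha$ it follows that
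$$\Big(\sum_j(j-\kappa_0\alpha)^2a_j^2\Big)^{1/2}=\big\|wu'+\alpha(|b'|-\kappa_0)u\big\|_{L^2}\le\tfrac23(\kappa-\kappa_0)\alpha.$$
Chebyshev's inequality gives $\sum_{j\geq\kappa\alpha}a_j^2\le4/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Choose $\kappa>1/\Phi$ and $\varepsilon'\in(0,1)$ with $(2-2\varepsilon')/\kappa\geq2\Phi-\varepsilon$, and let $m=\lfloor(2-\varepsilon')\mu n\rfloor$. If $C$ is large, then $m\geq(2-2\varepsilon')\mu n$, Lemma \ref{lem:slow} applies with $m>\deg u$, and the bound of Theorem \ref{thm:jordan}(b) in dimension $n-1$ is at most $\mu$.

Identify $\R^m$ with the polynomials modulo $w^m$, so that $S_m$ is multiplication by $w$. Let $U$ be an orthogonal matrix of size $n-1$ sending $(u,0)$ to the last coordinate vector $e$, and put $T_0=U(S_m^\top\oplus0)U^\top$. Then $\|b(T_0)\|\le1$, $\spec b(T_0)=\{\rho\}$, and
$$\|e^\top b(T_0)^\alpha\|=\|b(S_m)^\alpha u\|\geq\sigma^\alpha/\sqrt2\qquad(\alpha\le m/\kappa).$$
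The matrix $T_0$ is orthogonally similar to $S_m\oplus0$. It is therefore a limit of real matrices $T$ with simple spectrum and coherence at most $\mu$. Set
$$A=(\sigma)\oplus r\,b(T),$$
choosing first $r<1$ close to $1$ and then $T$ close to $T_0$. The matrix $b(T)$ has simple spectrum and the same eigenvectors as $T$. By continuity, $A$ satisfies assumption (1) with $\phi_1=e_1$, and for all $\alpha\le m/\kappa$
$$g_\alpha(n)\geq\alpha\log\sigma-1=g_\alpha(1)-1.$$
Finally, $u(0)=0$ implies that $e=T_0^\top v$ for a unit vector $v$. Every unit eigenvector $\phi$ of $T$ thus has $|\langle\phi,e\rangle|\le\|T_0\phi\|$, which tends to $0$ as $T\to T_0$. This gives $|\phi_i(n)|\le1/n$.
\end{proof}

\appendix

\section{Several Localized Eigenvectors}\label{app}

Theorem \ref{thm:dim} also extends the theorem of \cite{lu} for $k$ eigenvectors, with an additional term in the radius.

\begin{prop}
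Let $A$ have coherence at most $\mu$, with $\|A\|\le1$ and $(k-1)\mu\le1/2$. Suppose that $|\lambda_1|\geq\dots\geq|\lambda_k|\geq\sigma$, that $|\lambda_i|\le\rho$ for $i>k$, and that $\phi_1,\dots,\phi_k$ satisfy assumptions (2) and (3) with intervals $J_i$ of size at most $\mathcal J$. There is $C=C(\rho,\sigma)$ such that for $\alpha\geq C(\mu n+\log(2\mathcal J))$ some $y$ satisfies $\max_{J_i}g_\alpha\geq y$ for all $i\le k$, while $g_\alpha(x)\geq y-1$ implies
$$\beta\dist\Big(x,\bigcup_{i\le k}J_i\Big)\le\log\big(16\sqrt{k\mathcal J}\big)+\alpha\log\Big|\frac{\lambda_1}{\lambda_k}\Big|+C(1+\mu n).$$
\end{prop}

\begin{proof}
Let $R=(\rho+\sigma)/2$ and let $Q$ be the spectral projection for $|z|<R$. By Theorem \ref{thm:dim} and \eqref{eq:res}, the resolvent of $A$ on $|z|=R$ has norm at most $W=e^{C'(1+\mu n)}$, where $C'=C'(\rho,\sigma)$. Thus $\|I-Q\|\le2W$ and
$$\|A^\alpha Q\|\le WR^\alpha\le|\lambda_k|^\alpha/(16\sqrt{\mathcal J}).$$
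Let $e^y=|\lambda_k|^\alpha/(2\sqrt{\mathcal J})$. The first claim follows from $\|e_x^\top A^\alpha\|\geq|\lambda_i|^\alpha|\phi_i(x)|$. The Gram matrix of $\phi_1,\dots,\phi_k$ is at least $I/2$. At distance $d$ from the intervals we therefore have
$$\|e_x^\top A^\alpha(I-Q)\|\le2W\sqrt{2k}\,|\lambda_1|^\alpha e^{-\beta d}.$$
If $g_\alpha(x)\geq y-1$, the left side is at least $|\lambda_k|^\alpha/(16\sqrt{\mathcal J})$, which gives the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alt} R. Altmann and D. Peterseim, Localized computation of eigenstates of random Schr\"odinger operators, arXiv:1903.09464.

\bibitem{bauer} F. L. Bauer and C. T. Fike, Norms and exclusion theorems, Numer. Math. 2 (1960), 137--141.

\bibitem{cara} C. Carath\'eodory and L. Fej\'er, \"Uber den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und \"uber den Picard-Landau'schen Satz, Rend. Circ. Mat. Palermo 32 (1911), 218--239.

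\bibitem{desh} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006), 225--247.

\bibitem{donoho} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, Proc. Natl. Acad. Sci. USA 100 (2003), 2197--2202.

\bibitem{elsner} L. Elsner, An optimal bound for the spectral variation of two matrices, Linear Algebra Appl. 71 (1985), 77--80.

\bibitem{fil} M. Filoche and S. Mayboroda, Universal mechanism for Anderson and weak localization, Proc. Natl. Acad. Sci. USA 109 (2012), 14761--14766.

\bibitem{fisher} S. D. Fisher and C. A. Micchelli, The $n$-width of sets of analytic functions, Duke Math. J. 47 (1980), 789--801.

\bibitem{folland} G. B. Folland, Spherical harmonic expansion of the Poisson--Szeg\H{o} kernel for the ball, Proc. Amer. Math. Soc. 47 (1975), 401--408.

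\bibitem{hatano} N. Hatano and D. R. Nelson, Localization transitions in non-Hermitian quantum mechanics, Phys. Rev. Lett. 77 (1996), 570--573.

\bibitem{lu} J. Lu and S. Steinerberger, Detecting localized eigenstates of linear operators, arXiv:1709.03364.

\bibitem{neumann} J. von Neumann, Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes, Math. Nachr. 4 (1951), 258--281.

\bibitem{nik} N. K. Nikolski, Condition numbers of large matrices and analytic capacities, St. Petersburg Math. J. 17 (2006), 641--682.

\bibitem{ptak} V. Pt\'ak, Spectral radius, norms of iterates, and the critical exponent, Linear Algebra Appl. 1 (1968), 245--260.

\bibitem{rudin} W. Rudin, Function Theory in the Unit Ball of $\C^n$, Springer, 1980.

\bibitem{sarason} D. Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc. 127 (1967), 179--203.

\bibitem{szehr} O. Szehr, Eigenvalue estimates for the resolvent of a non-normal matrix, arXiv:1305.7208.

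\bibitem{srw} O. Szehr, D. Reeb and M. M. Wolf, Spectral convergence bounds for classical and quantum Markov processes, arXiv:1301.4827.

\bibitem{tref} L. N. Trefethen and M. Embree, Spectra and Pseudospectra, Princeton University Press, 2005.

\bibitem{welch} L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974), 397--399.

\end{thebibliography}

\end{document}
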